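\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{R}}
\newcommand{\Bern}{\mathrm{Bern}}

\title{Prior Sensitivity of Thompson Sampling:\\ Every Round and the Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
How does the regret of Thompson Sampling depend on the prior mass $p$ of the true model? For two actions, two models and bounded likelihood ratios, Liu and Li proved cumulative bounds of order $\sqrt{T/p}$ for poor priors and $\sqrt{(1-p)T}$ for good ones. We strengthen their theorem in two directions, for any countable model class and any reward distributions on $[0,1]$. First, we bound every single round. With $K$ actions, the worst-case expected regret in round $t$ is
$\min\{1-p,\sqrt{K(1-p)/(pt)}\}$
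up to universal constants, for all $K$, $p$ and $t$. This cannot be obtained by averaging, since one round can cost order $\sqrt K$ times the running average. Second, we find the exact constant in the cumulative regret. The worst case is $(\kappa+o(1))\sqrt{T/p}$ for poor priors with two actions, and $(\kappa+o(1))\sqrt{(K-1)(1-p)T}$ for good priors with any number of actions, with the same explicit $\kappa\approx0.686$. Both results come from comparing the posterior odds with a critical branching process.
\end{abstract}

\section{Introduction}

Thompson Sampling (TS)~\cite{Tho33} plays a bandit by drawing a model from its posterior and acting as if the draw were correct. The user's beliefs enter through the prior, so one would like to know what it costs when the prior gives the truth little weight, and what is gained when it gives a lot. Liu and Li~\cite{LL16} determined the order of the cumulative regret in a problem with two models. This paper asks two finer questions: how large the regret of one given round can be, and what the leading constant is. We begin with the setting and the relevant literature.

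\subsection{Thompson Sampling over a Countable Model Class}

There are $K\ge2$ actions and a countable set $\Theta$ of models. Under model $\theta$, action $i$ gives independent rewards in $[0,1]$ with mean $\mu_i(\theta)$ and density $\ell_i(\theta)$ with respect to a common measure $\nu$. Such a measure always exists, since $\Theta$ is countable. Each model has a designated optimal action $a(\theta)$, and $m(\theta)=\max_i\mu_i(\theta)$ is its optimal mean.

TS starts from a prior $p_1$ on $\Theta$. In round $t$ it draws a model from $p_t$ and plays the designated action $I_t$ of that model. It then observes a reward $X_t$ and sets
\[
p_{t+1}(\theta)\ \propto\ p_t(\theta)\,\ell_{I_t}(\theta)(X_t).
\]
We write $\mathcal H_t$ for the history before round $t$, $\E_t$ for expectation given $\mathcal H_t$, and $\alpha_t(i)=\P(I_t=i\mid\mathcal H_t)$.

The rewards come from a fixed true model $\theta^*\in\Theta$, to which $\P$ and $\E$ refer. We label the actions so that $a(\theta^*)=1$, and put $\mu_i=\mu_i(\theta^*)$ and $\Delta_i=\mu_1-\mu_i$. The \emph{regret in round $t$} and the \emph{cumulative regret} are
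\[
r_t=\E[\Delta_{I_t}],\qquad \reg_T=\sum_{t=1}^T r_t .
\]
An \emph{instance} consists of the models, the prior and the true model. Throughout,
\[
p=p_1(\theta^*)\in(0,1),\qquad w=\frac{1-p}{p},\qquad k=K-1 .
\]

\subsection{Related Work}

The classical frequentist analyses of TS concern particular product priors~\cite{AG13,KKM12}. For general priors on finite classes, Gopalan, Mannor and Mansour~\cite{GMM14} give instance-dependent logarithmic bounds that hold with high probability. The Bayes regret, which averages $\reg_T$ over the prior, is at most $14\sqrt{KT}$ for every prior~\cite{BL13}, and is smaller when the optimal action has low entropy~\cite{RV16}. Simchowitz et al.~\cite{Sim21} bound the change in Bayesian performance by the total variation distance between two priors. Sellke and Valiant~\cite{SV26} recently showed that, for independent arms, TS makes at most twice the Bayes-optimal expected number of mistakes.

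The closest work is that of Liu and Li~\cite{LL16}. They introduced the question of bounding frequentist regret in terms of $p$, and the use of the martingale $1/p_t(\theta^*)$ to answer it. Section~\ref{sec:comparison} gives a detailed comparison. Zhang~\cite{Zha21} also exhibits under-exploration when $p$ is small, and removes it by changing the algorithm.

Less is known about individual rounds. For Bernoulli arms that are independent under the prior, Lemma~4.6 of Sellke and Slivkins~\cite{SS21} implies that the Bayes regret per round is nonincreasing, so cumulative bounds transfer to every round. In our setting $r_t$ is not monotone. As for exact asymptotics, Kuang and Wager~\cite{KW21} and Fan and Glynn~\cite{FG21} derive diffusion limits of TS for gaps of order $1/\sqrt T$. A diffusion also lies behind our constant. Our upper bounds, however, must hold uniformly over all model classes, so we work with discrete-time inequalities.

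Several of our tools are borrowed. Square roots of restricted likelihood ratios are familiar from the theory of Bayesian consistency~\cite{Wal04}, and we combine them with Cauchy--Schwarz as in~\cite{RV16}. The separation of optimistic from pessimistic models follows~\cite{AG13,Zha21}. Our exponential potential is modelled on the Laplace transform of Feller's branching diffusion~\cite{Fel51} and on Kolmogorov's survival estimate~\cite{AN72}. One lower bound uses the limited independence of the values of a random polynomial~\cite{Jof74}.

\section{Main Results}

Our first result bounds the regret of each round. It needs no assumption beyond the setting above.

\begin{theorem}\label{thm:ub}
For every instance and every $t\ge1$,
\[
r_t\ \le\ \min\left\{1-p,\ 55\sqrt{\frac{(K-1)(1-p)}{p\,t}}\right\}.
\]
\end{theorem}

\begin{remark}
The quantity $r_t$ is also the expected loss of a user who stops TS after $t-1$ rounds and commits to its next action. Theorem~\ref{thm:ub} therefore bounds the simple regret of TS. By summation it bounds the regret over any window of rounds and under any discounting.
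\end{remark}

The dependence on all three parameters is optimal.

\begin{theorem}\label{thm:lb}
For all $K\ge2$, $p\in(0,1)$ and $t\ge1$, there is an instance with finitely many models such that
\[
r_t\ \ge\ \frac1{64}\min\left\{1-p,\ \sqrt{\frac{(K-1)(1-p)}{p\,t}}\right\}.
\]
\end{theorem}

\begin{corollary}\label{cor:sep}
If $w\ge k^2$ and $t\ge4kw$, there is an instance with $r_t\ge\frac{\sqrt{K-1}}{384}\cdot\frac{\reg_t}{t}>0$.
\end{corollary}

Our second main result identifies the leading constant of the cumulative regret. Define
\[
F(z)=\int_0^1\bigl(1-e^{-z/u}\bigr)\,du,\qquad
\kappa=\max_{z>0}\frac{F(z)}{\sqrt{2z}} .
\]
Since $1-e^{-y}\le\min\{1,y^{3/4}\}$, we have $F(z)\le\min\{1,4z^{3/4}\}$. The maximum is therefore attained at some $z_*>0$. Numerically, $z_*\approx0.32$ and $\kappa\approx0.686$. Let $\reg_T^*(K,p)$ be the supremum of $\reg_T$ over all instances with $K$ actions and $p_1(\theta^*)=p$.

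\begin{theorem}\label{thm:const}
\textup{(i)} If $p\to0$ and $pT\to\infty$, then
\[
\reg_T^*(2,p)=(\kappa+o(1))\sqrt{T/p}\,.
\]
\textup{(ii)} If $p\to1$ and $(1-p)T/(K-1)\to\infty$, where $K$ may vary, then
\[
\reg_T^*(K,p)=(\kappa+o(1))\sqrt{(K-1)(1-p)T}\,.
\]
In both cases the supremum is asymptotically attained by Bernoulli instances with $K$ models.
\end{theorem}

\begin{remark}
Some growth condition on $T$ is necessary in Theorem~\ref{thm:const}, because $\reg_T\le(1-p)T$ always holds.
\end{remark}

\subsection{Comparison with Earlier Bounds}\label{sec:comparison}

Theorem~1 of~\cite{LL16} assumes $K=|\Theta|=2$ and likelihood ratios in $[1/s,s]$. Its proof gives $\reg_T\le1490\,s\sqrt{T/p}$, and $\reg_T\le14560\,s^4\sqrt{(1-p)T}$ when $p\ge1-1/(8s^2)$. The lower bounds in that paper have constants $1/(168\sqrt2)$ and $1/(10\sqrt2)$. In the two asymptotic regimes, Theorem~\ref{thm:const} replaces all four constants by $\kappa$. With two actions, neither additional models nor unbounded likelihood ratios change the leading term of the worst case.

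For more than two models, the bound available in~\cite{LL16} divides the Bayes regret by $p$, which gives order $\sqrt{KT}/p$ for poor priors. Summing Theorem~\ref{thm:ub} over rounds gives $\reg_T=O(\sqrt{K(1-p)T/p})$. This removes both $s$ and the restriction to two models, as Liu and Li conjectured.

That cumulative estimate is only a preliminary step here (Lemma~\ref{lem:cum}). With two models $r_t$ is nonincreasing~\cite[Lemma~4(b)]{LL16}, so $r_t\le\reg_t/t$. Corollary~\ref{cor:sep} shows that in general this inequality fails by an unbounded factor. Wrong models that recommend the right action can suppress exploration for a long time and then be refuted all at once. The proof of Theorem~\ref{thm:ub} has to control this effect without losing a logarithm.

\section{Preliminaries}

Almost surely $p_t(\theta^*)>0$ for all $t$. For $S\subseteq\Theta\setminus\{\theta^*\}$, define the posterior odds
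\[
W_t(S)=\frac{p_t(S)}{p_t(\theta^*)},\qquad W_t=W_t(\Theta\setminus\{\theta^*\}).
\]
Thus $W_1=w$ and $p_t(\theta^*)=1/(1+W_t)$. With $g(x)=x/(1+x)$ we have
\[
p_t(S)\le g(W_t(S)),\qquad g(x)\le\sqrt x/2,\qquad g(w)=1-p .
\]
If $p_t(S)>0$, let $\ell^S_{i,t}=\sum_{\theta\in S}p_t(\theta)\ell_i(\theta)/p_t(S)$, and let $\mu^S_{i,t}$ be the mean of this density. Bayes' rule reads
\begin{equation}\label{eq:bayes}
W_{t+1}(S)=W_t(S)\,\frac{\ell^S_{I_t,t}(X_t)}{\ell_{I_t}(\theta^*)(X_t)} .
\end{equation}
Terms that carry a factor $W_t(S)=0$ are read as zero. For densities $f_0,f_1$ on $[0,1]$, the total variation distance $\int(f_0-f_1)_+\,d\nu$ is at least the absolute difference of their means.

Part (a) of the next lemma is the martingale property of~\cite{LL16}, stated for subsets. It becomes an inequality when the models have different supports.

\begin{lemma}\label{lem:odds}
\textup{(a)} For every nonnegative, nondecreasing, concave $\phi$, the process $\phi(W_t(S))$ is a supermartingale.

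\noindent\textup{(b)} We have
\[
\sum_{t\ge1}\E\Bigl[\sqrt{W_t(S)}\,\sum_i\alpha_t(i)\,(\mu^S_{i,t}-\mu_i)^2\Bigr]\le2\sqrt{W_1(S)} .
\]
\end{lemma}

\begin{proof}
Given $\mathcal H_t$ and $I_t$, the ratio in \eqref{eq:bayes} has mean at most $1$. Jensen's inequality gives (a).

If two densities are at total variation distance $\delta$, Cauchy--Schwarz gives $\int\sqrt{f_0f_1}\,d\nu\le\sqrt{1-\delta^2}\le1-\delta^2/2$. Hence
\[
\E_t\sqrt{W_{t+1}(S)}\le\sqrt{W_t(S)}\,\Bigl(1-\frac12\sum_i\alpha_t(i)(\mu^S_{i,t}-\mu_i)^2\Bigr).
\]
Taking expectations and summing over $t$ gives (b). \qed
\end{proof}

In particular, by part (a) and the maximal inequality for nonnegative supermartingales,
\begin{equation}\label{eq:basic}
\E[1-p_t(\theta^*)]\le1-p,\qquad \P\Bigl(\sup_tW_t>x\Bigr)\le\frac wx\quad(x>0).
\end{equation}

We next divide the models that cause regret into two kinds. Fix $\beta\in(0,1)$. For each action with $\Delta_i>0$, let
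\[
B_i=\{\theta:\ a(\theta)=i,\ \mu_i(\theta)\ge\mu_i+\beta\Delta_i\}.
\]
There are at most $k$ such sets, and sums involving them range over these actions. Their union $B$ is the set of \emph{optimistic} models. The remaining models with $\Delta_{a(\theta)}>0$ form the set $A$ of \emph{pessimistic} models. They satisfy
\begin{equation}\label{eq:pess}
\mu_1(\theta)\le m(\theta)<\mu_1-(1-\beta)\Delta_{a(\theta)}\qquad(\theta\in A).
\end{equation}
Put $\rho_t(S)=\sum_{\theta\in S}p_t(\theta)\Delta_{a(\theta)}$ and $\rho_t=\rho_t(A)+\rho_t(B)$. Then $\rho_t=\E_t\Delta_{I_t}$.

\begin{lemma}\label{lem:cum}
For every $\beta\in(0,1)$,
\begin{align*}
\sum_{t\le T}\E\rho_t(A)&\le\frac{\sqrt{2wT}}{1-\beta}\,\min\{1,w^{1/4}\},\\
\sum_{t\le T}\E\rho_t(B)&\le\frac{\sqrt{2kwT}}{\beta}\,\min\{1,w^{-1/4}\}.
\end{align*}
In particular, $\reg_T\le6\sqrt{kwT}$.
\end{lemma}

\begin{proof}
Let $U_t=W_t(A)$ and $d_t=\mu_1-\mu^A_{1,t}$. By \eqref{eq:pess}, $(1-\beta)\rho_t(A)\le d_tU_t/(1+W_t)$. Cauchy--Schwarz gives
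\[
\Bigl((1-\beta)\sum_{t\le T}\E\rho_t(A)\Bigr)^2
\le\Bigl(\sum_{t\le T}\E\frac{d_t^2\sqrt{U_t}}{1+W_t}\Bigr)\Bigl(\sum_{t\le T}\E\frac{U_t^{3/2}}{1+W_t}\Bigr).
\]
Since $\alpha_t(1)\ge1/(1+W_t)$, the first factor is at most $2\sqrt w$ by Lemma~\ref{lem:odds}(b). Since $U_t^{3/2}/(1+W_t)\le\min\{\sqrt{W_t},W_t\}$, the second is at most $T\min\{\sqrt w,w\}$ by Lemma~\ref{lem:odds}(a).

Now let $V_{i,t}=W_t(B_i)$, so that $\rho_t(B)=\sum_i\Delta_iV_{i,t}/(1+W_t)$. In the same way,
\[
\Bigl(\sum_{t\le T}\E\rho_t(B)\Bigr)^2
\le\Bigl(\sum_{t\le T}\sum_i\E\frac{\Delta_i^2V_{i,t}^{3/2}}{1+W_t}\Bigr)\Bigl(\sum_{t\le T}\sum_i\E\frac{\sqrt{V_{i,t}}}{1+W_t}\Bigr).
\]
We have $\alpha_t(i)\ge V_{i,t}/(1+W_t)$ and $\sum_i\sqrt{V_{i,t}}\le\sqrt{kW_t}$. By Lemma~\ref{lem:odds}, the first factor is at most $2\beta^{-2}\sqrt{kw}$ and the second is at most $T\sqrt k\min\{1,\sqrt w\}$. The last claim follows with $\beta=1/2$, as $4\sqrt2<6$. \qed
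\end{proof}

The main tool has the following motivation. If the odds against a model are $x\gg1$, its action may be tried only with probability about $1/x$. Each trial changes the odds by about $\eps x$, where $\eps$ is the disagreement in means. The variance per round is thus proportional to $x$, as in a critical branching process. For the branching diffusion $dx=\sqrt{2\gamma x}\,d\mathsf B$, one has $\E e^{-x_n/b}=e^{-x_0/(b+n\gamma)}$. We prove a one-sided version of this identity for arbitrary reward distributions.

For $M\ge1$ and $\eps\in(0,1]$, define
\begin{equation}\label{eq:h}
h(y)=\min\Bigl\{1,\frac{1-e^{-y}}{1-e^{-M}}\Bigr\},\qquad
\gamma=\frac{2\eps^2}{1+3M\eps}.
\end{equation}
The function $h$ is concave and nondecreasing, with $h(0)=0$ and $h=1$ on $[M,\infty)$. The number $\gamma$ is at most $1$ and increases with $\eps$.

\begin{lemma}[Branching Inequality]\label{lem:step}
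Let $f_0,f_1$ be densities on $[0,1]$ whose means differ by at least $\eps$. Let $\Lambda=f_1(X)/f_0(X)$ with $X\sim f_0$. If $b\ge1$, $\alpha\in(0,1]$ and $\alpha x\ge1$, then
\[
(1-\alpha)\,h\Bigl(\frac xb\Bigr)+\alpha\,\E\,h\Bigl(\frac{x\Lambda}b\Bigr)\le h\Bigl(\frac x{b+\gamma}\Bigr).
\]
\end{lemma}

\begin{proof}
If $x\ge M(b+\gamma)$, the right side is $1$. So assume $x<M(b+\gamma)$ and put $y=x/b$. We have $h(z)\le(1-e^{-z})/(1-e^{-M})$, with equality at $z=x/(b+\gamma)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
1+\alpha\bigl(\E e^{y(1-\Lambda)}-1\bigr)\ge\exp\Bigl(\frac{y\gamma}{b+\gamma}\Bigr).
\end{equation}

On $[0,\infty)$, the function $\psi(z)=e^{-z}-1+z$ is convex, increasing and $1$-Lipschitz. It satisfies $\psi(z)\ge z^2/(2+z)$, because $e^{-z}\ge(2-z)/(2+z)$. Also $e^u\ge1+u+\psi(|u|)$ for all real $u$.

Let $d=1-\E\Lambda\ge0$ and $\delta=\E(1-\Lambda)_+$. Then $\delta$ is the total variation distance, so $\delta\ge\eps$, and $\E|1-\Lambda|=2\delta-d$. By Jensen's inequality and the Lipschitz property,
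\[
\E e^{y(1-\Lambda)}-1\ \ge\ yd+\psi\bigl(y(2\delta-d)\bigr)\ \ge\ \psi(2y\eps)\ \ge\ \frac{2y^2\eps^2}{1+y\eps}.
\]
As $\alpha\ge1/(by)$, the left side of \eqref{eq:goal} is at least $1+c$, where $c=2y\eps^2/(b+x\eps)$. Finally, using $y\eps\le x<M(b+\gamma)$,
\[
\log(1+c)\ge\frac c{1+c}=\frac{2y\eps^2}{b+x\eps+2y\eps^2}\ge\frac{2y\eps^2}{b+3x\eps}\ge\frac{y\gamma}{b+\gamma}.
\]
This proves \eqref{eq:goal}. \qed
\end{proof}

\section{Upper Bounds}

We first apply the branching inequality to a set of optimistic models. Here it is the reciprocal of the odds that behaves like a branching process, after a change of measure.

\begin{lemma}\label{lem:opt}
Suppose that every $\theta\in S$ has $a(\theta)=i$ and $\mu_i(\theta)\ge\mu_i+\eps$. Take $h$ and $\gamma$ from \eqref{eq:h}. For $L\ge1$, let $\Phi_b(v)=v\,h(L/(bv))$, with $\Phi_b(0)=0$. Given a stopping time $\tau$ and integers $n\ge0$ and $t\ge1$, let
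\[
E=\{\tau+n\le t\}\cap\{1+W_s\le L\text{ for all }\tau\le s<\tau+n\}.
\]
Then
\[
\E[p_t(S);E]\le\E\bigl[\Phi_{1+n\gamma}(W_\tau(S));\ \tau\le t\bigr].
\]
\end{lemma}

\begin{proof}
Write $V_s=W_s(S)$. We claim that for $b\ge1$,
\begin{equation}\label{eq:phi}
\E_s\Phi_b(V_{s+1})\le\Phi_{b+\gamma}(V_s)\qquad\text{on }\{1+W_s\le L\}.
\end{equation}
This is clear if $V_s=0$. Otherwise put $x=L/V_s$. For each action $j$, let $\Lambda_j$ be the ratio $\ell_j(\theta^*)/\ell^S_{j,s}$ evaluated at a draw from $\ell^S_{j,s}$. By \eqref{eq:bayes} and $h(0)=0$,
\[
\E_s\Phi_b(V_{s+1})=V_s\sum_j\alpha_s(j)\,\E_{\Lambda_j}h(x\Lambda_j/b).
\]
For $j\ne i$, Jensen's inequality bounds the last expectation by $h(x/b)$. For action $i$, the two means differ by at least $\eps$, and $\alpha_s(i)\ge V_s/(1+W_s)\ge1/x$. Lemma~\ref{lem:step} now gives \eqref{eq:phi}.

Next, $\Phi_1(v)\ge v(1-e^{-1/v})\ge g(v)$. For $u+n\le t$, the event $E_u=E\cap\{\tau=u\}$ is determined by $\mathcal H_{u+n}$. Lemma~\ref{lem:odds}(a), followed by $n$ applications of \eqref{eq:phi}, gives
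\begin{align*}
\E[p_t(S);E_u]&\le\E[g(V_{u+n});E_u]\le\E[\Phi_1(V_{u+n});E_u]\\
&\le\E[\Phi_{1+n\gamma}(V_u);\ \tau=u].
\end{align*}
Summing over $u$ completes the proof. \qed
\end{proof}

Large total odds $W_s$ slow down the elimination of optimistic models. The next proof restarts Lemma~\ref{lem:opt} whenever these odds reach a new scale, so that each scale is weighted by the probability of reaching it.

\begin{proposition}\label{pro:opt}
With $\beta=1/2$, we have $\E\rho_t(B)\le25\sqrt{kw/t}$ for every $t$.
\end{proposition}

\begin{proof}
Let $\tau_0=1$ and $\tau_j=\inf\{s:1+W_s>8^j/p\}$ for $j\ge1$. Put $\pi_j=\P(\tau_j\le t)$. Then $\pi_0=1$, and by \eqref{eq:basic},
\[
\pi_j\le\frac{1-p}{8^j-p}\le\frac87\,(1-p)\,8^{-j}\qquad(j\ge1).
\]
The intervals $[\tau_j,\tau_{j+1})$ partition the rounds, and $1+W_s\le L_j:=8^{j+1}/p$ on the $j$th interval. Since $\sum_{j\ge0}2^{-j-1}=1$, for some $j$ the $j$th interval contains at least $n_j:=\lceil t/2^{j+1}\rceil$ of the rounds $1,\dots,t$. Let $G_j$ be the event $E$ of Lemma~\ref{lem:opt} with $(\tau,n,L)=(\tau_j,n_j-1,L_j)$. We have shown that almost surely some $G_j$ occurs.

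Put $x_{ij}=\E[p_t(B_i);G_j]$. Apply Lemma~\ref{lem:opt} to $B_i$ with $M=1$ and $\eps=\Delta_i/2$. Then $\Delta_i^2/5\le\gamma\le1$, so $1+(n_j-1)\gamma\ge n_j\Delta_i^2/5$. Also $h(y)\le1.6\,y$, so $\Phi_b\le1.6\,L_j/b$. Hence
\[
\Delta_i^2x_{ij}\le\frac{8\pi_jL_j}{n_j}\le\frac{128\cdot16^j\,\pi_j}{pt}.
\]
Moreover $\sum_ix_{ij}\le\min\{1-p,\pi_j\}$, by \eqref{eq:basic} and $G_j\subseteq\{\tau_j\le t\}$. Applying Cauchy--Schwarz over $i$ for each $j$, we get
\begin{align*}
\E\rho_t(B)\le\sum_{j\ge0}\sum_i\Delta_ix_{ij}
&\le\sqrt{\frac{128k}{pt}}\Bigl(\sqrt{1-p}+\sum_{j\ge1}4^j\pi_j\Bigr)\\
&\le\frac{15}7\sqrt{\frac{128kw}t}\le25\sqrt{\frac{kw}t}.
\end{align*}
\qed
\end{proof}

Pessimistic models need a different argument. A model that underestimates the optimal mean is tested by every nearly optimal action. It can therefore keep its weight only while TS is incurring regret.

\begin{proposition}\label{pro:pess}
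With $\beta=1/2$, we have $\E\rho_t(A)\le4\reg_t/t+6\sqrt{w/t}$ for every $t$.
\end{proposition}

\begin{proof}
For $\eps>0$, let $A_\eps=\{\theta:m(\theta)\le\mu_1-\eps\}$. By \eqref{eq:pess},
\begin{equation}\label{eq:layer}
\rho_t(A)\le2\sum_\theta p_t(\theta)\,(\mu_1-m(\theta))_+=2\int_0^1p_t(A_\eps)\,d\eps .
\end{equation}
Fix $\eps$ and write $U_s=W_s(A_\eps)$. Every action $i$ satisfies $\mu_i-\mu^{A_\eps}_{i,s}\ge\eps-\Delta_i$. By Jensen's inequality,
\[
\sum_i\alpha_s(i)\,(\mu^{A_\eps}_{i,s}-\mu_i)^2\ge\sum_i\alpha_s(i)\,(\eps-\Delta_i)_+^2\ge(\eps-\rho_s)_+^2 .
\]
The two parts of Lemma~\ref{lem:odds}, together with $g(x)\le\sqrt x/2$, now give
\[
\sum_{s\le t}\E[g(U_s);\ \rho_s\le\eps/2]\le\min\Bigl\{t(1-p),\ \frac{4\sqrt w}{\eps^2}\Bigr\}.
\]
Since $\E g(U_s)$ is nonincreasing in $s$ and $g\le1$,
\[
\E p_t(A_\eps)\le\frac1t\sum_{s\le t}\E g(U_s)
\le\frac1t\sum_{s\le t}\P(\rho_s>\eps/2)+\min\Bigl\{1-p,\frac{4\sqrt w}{t\eps^2}\Bigr\}.
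\]
Integrate over $\eps>0$. The first term contributes $2\reg_t/t$. The second contributes $4\sqrt{(1-p)\sqrt w/t}$, which is at most $\sqrt{8w/t}$ because $1-p\le\sqrt w/2$. Substituting in \eqref{eq:layer} finishes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ub}]
The bound $r_t\le1-p$ follows from \eqref{eq:basic}. Propositions~\ref{pro:opt} and~\ref{pro:pess} and Lemma~\ref{lem:cum} give $r_t\le(25+24+6)\sqrt{kw/t}$. \qed
\end{proof}

For the exact constant we take $M$ large, and use the following summation.

\begin{lemma}\label{lem:sum}
Let $\eta\in(0,1/2)$ and $\Delta\in(0,1]$. In \eqref{eq:h}, take $M=1/\eta$ and $\eps=(1-\eta)\Delta$. Then for all $x\ge0$,
\[
\Delta\sum_{n=0}^{T-1}h\Bigl(\frac x{1+n\gamma}\Bigr)\le c_\eta\,\kappa\sqrt{xT}+C_\eta\,x^{3/4}T^{1/4},
\]
where $c_\eta$ and $C_\eta$ depend only on $\eta$, and $c_\eta\to1$ as $\eta\to0$.
\end{lemma}

\begin{proof}
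We have $1+n\gamma\ge(n+1)\gamma$. Comparing the sum with an integral shows that the left side is at most
\[
\frac{\Delta T}{1-e^{-1/\eta}}\,F\Bigl(\frac x{\gamma T}\Bigr).
\]
If $\Delta\le\eta^2$, then $\gamma\ge2(1-\eta)^2\Delta^2/(1+3\eta)$. The inequality $F(z)\le\kappa\sqrt{2z}$ then gives the first term, with
$c_\eta=\sqrt{1+3\eta}\big/\bigl((1-\eta)(1-e^{-1/\eta})\bigr)$.
If $\Delta>\eta^2$, then $\gamma$ is at least a positive constant depending only on $\eta$, and $F(z)\le4z^{3/4}$ gives the second term. \qed
\end{proof}

\begin{proof}[of the upper bounds in Theorem~\ref{thm:const}]
Fix $\eta\in(0,1/2)$ and $M=1/\eta$. All error terms below are uniform over instances.

\smallskip\noindent\textbf{Part (i).} Here $K=2$, $w\sim1/p\to\infty$ and $w/T\to0$. We may assume $\Delta:=\Delta_2>0$. Take $\beta=\eta$ and $\eps=(1-\eta)\Delta$, so that $\mu_1(\theta)\le\mu_1-\eps$ on $A$. Write $U_s=W_s(A)$. Call round $s$ \emph{stalled} if $p_s(A)\ge1-\eta$, and let $N$ be the number of stalled rounds up to $T$.

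In a round that is not stalled, $\alpha_s(1)+p_s(B)=1-p_s(A)>\eta$. This gives $p_s(A)\le(\alpha_s(1)p_s(A)+p_s(B))/\eta$. Therefore
\[
\reg_T\le\Delta\,\E N+\frac\Delta\eta\sum_{s\le T}\E[\alpha_s(1)p_s(A)]+\Bigl(1+\frac1\eta\Bigr)\sum_{s\le T}\E\rho_s(B).
\]
We have $(\alpha_s(1)p_s(A))^2\le\alpha_s(1)\sqrt{U_s}$. By Cauchy--Schwarz and Lemma~\ref{lem:odds}(b),
\[
\eps\sum_{s\le T}\E[\alpha_s(1)p_s(A)]\le w^{1/4}\sqrt{2T}.
\]
Together with Lemma~\ref{lem:cum}, this shows that
\begin{equation}\label{eq:stalled}
\reg_T\le\Delta\,\E N+O\bigl(\eta^{-2}w^{1/4}\sqrt T\bigr).
\end{equation}

Put $x_s=U_s/(1-\eta)$. In a stalled round, $x_s\ge1/p_s(\theta^*)\ge M$. Hence $h(x_s)=1$ and $\alpha_s(1)x_s\ge1$. Use Jensen's inequality for action $2$, and Lemma~\ref{lem:step} with $f_0=\ell_1(\theta^*)$ and $f_1=\ell^A_{1,s}$. In every stalled round and for all $b\ge1$, we obtain
\[
\E_sh(x_{s+1}/b)\le h\bigl(x_s/(b+\gamma)\bigr).
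\]
Let $\sigma_n$ be the $n$th stalled round, and let $H_n(b)=\E[h(x_{\sigma_n}/b);\ \sigma_n<\infty]$. The process $h(x_s/b)$ is a nonnegative supermartingale. Optional stopping between $\sigma_n+1$ and $\sigma_{n+1}$, followed by the last display, gives $H_{n+1}(b)\le H_n(b+\gamma)$. Thus
\[
\P(\sigma_{n+1}<\infty)=H_{n+1}(1)\le H_1(1+n\gamma)\le h\Bigl(\frac{x_1}{1+n\gamma}\Bigr).
\]
Sum over $0\le n<T$ and use $x_1\le w/(1-\eta)$. Lemma~\ref{lem:sum} and \eqref{eq:stalled} yield
\[
\reg_T\le\Bigl(\frac{c_\eta\kappa}{\sqrt{1-\eta}}+o(1)\Bigr)\sqrt{wT}.
\]
Since $\eta$ is arbitrary, the upper bound in (i) follows.

\smallskip\noindent\textbf{Part (ii).} Here $w\sim1-p\to0$ and $wT/k\to\infty$. Take $\beta=1-\eta$. By Lemma~\ref{lem:cum}, the pessimistic models contribute $o(\sqrt{wT})$.

Let $\sigma=\inf\{s:W_s>\eta\}$. From round $\sigma$ on, the algorithm is TS with prior $p_\sigma$. By Lemma~\ref{lem:cum} and optional stopping, these rounds contribute at most
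\[
6\sqrt{kT}\;\E\bigl[\sqrt{W_\sigma};\,\sigma\le T\bigr]
\le6\sqrt{\frac{kT}\eta}\;\E[W_\sigma;\,\sigma\le T]
\le6w\sqrt{\frac{kT}\eta},
\]
which is $o(\sqrt{kwT})$.

It remains to bound the contribution of optimistic models before $\sigma$. Let $v_i=W_1(B_i)$; sets with $v_i=0$ contribute nothing. Apply Lemma~\ref{lem:opt} with $\tau=1$, $n=t-1$, $L=1+\eta$ and $\eps=(1-\eta)\Delta_i$. Then apply Lemma~\ref{lem:sum} with $x=L/v_i$. This gives
\[
\sum_{t\le T}\Delta_i\,\E[p_t(B_i);\,t<\sigma]\le c_\eta\kappa\sqrt{Lv_iT}+C_\eta L^{3/4}(v_iT)^{1/4}.
\]
Since $\sum_iv_i\le w$, concavity bounds the sum over $i$ by
\[
c_\eta\kappa\sqrt{LkwT}+C_\eta L^{3/4}k\Bigl(\frac{wT}k\Bigr)^{1/4}
=\bigl(c_\eta\kappa\sqrt{1+\eta}+o(1)\bigr)\sqrt{kwT}.
\]
Again $\eta$ is arbitrary. \qed
\end{proof}

\section{Lower Bounds}

For Theorem~\ref{thm:lb} we use a decoy, which recommends the optimal action and so delays the testing of other models. We then arrange for the decoy to be refuted just before round $t$. The calculation in Step One adapts the good-prior lower bound of~\cite{LL16}.

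\begin{proof}[of Theorem~\ref{thm:lb}]
If $t=1$, take a true model in which only action $1$ pays, and a second model in which only action $2$ pays, each with reward $1$. Then $r_1=1-p$. Now let $t\ge2$, and put
\[
q=p(1-p)\le\frac14,\qquad \Delta=\frac14\min\Bigl\{1,\sqrt{\frac k{qt}}\Bigr\}.
\]

\noindent\textbf{Step One: a Bernoulli instance.} Under $\theta^*$, action $1$ has mean $\frac12$ and the other actions have mean $\frac12-\Delta$. For $2\le i\le K$, model $\theta_i$ differs from $\theta^*$ only in that action $i$ has mean $\frac12+\Delta$. The decoy $\theta_0$ is a copy of $\theta^*$. The prior gives mass $p$ to $\theta^*$, mass $q/k$ to each of $\theta_2,\dots,\theta_K$, and mass $(1-p)^2$ to $\theta_0$.

Let $\Lambda_{i,s}$ be the likelihood ratio of $\theta_i$ to $\theta^*$ on $\mathcal H_s$. For $i\ge2$,
\[
\alpha_s(i)\le\frac{q\,\Lambda_{i,s}}{k(1-q)}\le\frac{4q}{3k}\,\Lambda_{i,s}.
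\]
Only a play of action $i$ changes $1/\Lambda_{i,s}$. Such a play multiplies it by a factor with mean $1+16\Delta^2/(1-4\Delta^2)\le1+64\Delta^2/3$. Hence
\[
\E[1/\Lambda_{i,t}]\le1+t\cdot\frac{4q}{3k}\cdot\frac{64\Delta^2}3\le3 .
\]
Let $D$ be the mass of $\{\theta_2,\dots,\theta_K\}$ under $p_t$ conditioned on $\theta\ne\theta_0$. With $\bar\Lambda=\frac1k\sum_{i\ge2}\Lambda_{i,t}$, we have $1/D=1+1/((1-p)\bar\Lambda)$. By convexity, $\E[1/D]\le1+3/(1-p)$. Jensen's inequality then gives
\begin{equation}\label{eq:D}
\E D\ge(1-p)/4 .
\end{equation}

\noindent\textbf{Step Two: making the decoy expire.} Let $\mathbb F$ be a finite field with $|\mathbb F|\ge2t^2$. Each play now returns its Bernoulli bit $Y$ together with an independent label $(u,v)\in\mathbb F^2$. Under $\theta^*,\theta_2,\dots,\theta_K$, the label is uniform.

Replace $\theta_0$ by one model for each polynomial $Q$ over $\mathbb F$ of degree less than $t-2$. (If $t=2$, only $Q=0$ is used.) These models share the mass of $\theta_0$ equally and have the same bit distributions as $\theta_0$. Under the model for $Q$, the coordinate $u$ is uniform and $v=Q(u)$.

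Consider $n\le t-2$ labels with distinct first coordinates. A fraction $|\mathbb F|^{-n}$ of the polynomials interpolate them. For each of these, the likelihood ratio against uniform labels is $|\mathbb F|^n$. Such labels therefore have no effect on the total posterior mass of the decoys, or on the mass of any other model.

Let $G$ be the event that $u_1,\dots,u_{t-1}$ are distinct and that no $Q$ interpolates all of the first $t-1$ labels. Any $t-2$ labels with distinct first coordinates determine $Q$. Hence $\P(G)\ge1-t^2/|\mathbb F|\ge1/2$.

Under $\theta^*$ the labels can be drawn in advance, independently of everything else. Condition on a label sequence in $G$. The actions and bits of rounds $1,\dots,t-1$ then have the same law as in Step One, while $p_t$ gives the decoys no mass. By \eqref{eq:D},
\[
\P(I_t\ne1)\ge\P(G)\,\E D\ge(1-p)/8 .
\]

\noindent\textbf{Step Three: encoding the label in the reward.} Fix an injection $c:\mathbb F^2\to(0,\frac14)$, and let $\xi$ be an independent uniform sign in each round. Define the reward
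\[
X=\tfrac14+\tfrac12Y+\xi\,c(u,v)\in[0,1].
\]
It determines $(Y,\xi,u,v)$, so the posteriors are those of Step Two. Its mean is $\frac14+\frac12\E Y$ under every model. Optimal actions are thus unchanged, and the true gaps are $\Delta/2$. We conclude that
\[
r_t\ge\frac{(1-p)\Delta}{16}=\frac1{64}\min\Bigl\{1-p,\sqrt{\frac{kw}t}\Bigr\}.
\]
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:sep}]
Since $w\ge k^2$, Lemma~\ref{lem:cum} with $\beta=1/2$ gives $\reg_t/t\le6\sqrt{w/t}$ on every instance. Also $\sqrt{kw/t}\le\frac12\le1-p$. The instance of Theorem~\ref{thm:lb} therefore has $r_t\ge\frac1{64}\sqrt{kw/t}$. \qed
\end{proof}

For Theorem~\ref{thm:const}, we show that nearly fair coins make the branching inequality asymptotically an equality. Let $\Lambda$ equal $\frac{1-\Delta}{1+\Delta}$ with probability $\frac{1+\Delta}2$, and $\frac{1+\Delta}{1-\Delta}$ otherwise.

\begin{lemma}\label{lem:survive}
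Let $(x_t)$ be a positive process with deterministic initial value $x_1$. Suppose that in each round, with a conditional probability of at most $1/x_t$, it is multiplied by a fresh copy of $\Lambda$, and that otherwise it is unchanged. If $x_1\to\infty$ and $\Delta\to0$ with $x_1=2z_*\Delta^2T$, then
\[
\frac1T\sum_{t\le T}\E g(x_t)\ge F(z_*)-o(1),
\]
uniformly over such processes.
\end{lemma}

\begin{proof}
Assume $\Delta\le1/5$. Below, $C$ denotes a universal constant that may change from line to line. We have $\E\Lambda=1$ and $|\Lambda-1|\le\frac52\Delta\le\frac12$. The variance of $\Lambda$ is $2\bar\gamma$, where $\bar\gamma=2\Delta^2/(1-\Delta^2)$.

Let $b\ge1$ and $y=x_t/b$. By Taylor's theorem,
\[
\E_\Lambda e^{-y\Lambda}-e^{-y}\le\bar\gamma y^2e^{-y}+C\Delta^3y^3e^{-y/2}.
\]
The probability of a move is at most $1/(by)$, so
\[
\E_te^{-x_{t+1}/b}\le e^{-y}+\frac{\bar\gamma}b\,ye^{-y}+\frac{C\Delta^3}b .
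\]
On the other hand,
\[
e^{-x_t/(b+\bar\gamma)}\ge e^{-y}\Bigl(1+\frac{y\bar\gamma}{b+\bar\gamma}\Bigr)\ge e^{-y}+\frac{\bar\gamma}b\,ye^{-y}-\frac{\bar\gamma^2}{b^2}.
\]
Thus $\E_te^{-x_{t+1}/b}\le e^{-x_t/(b+\bar\gamma)}+C\Delta^3/b$. Iterating, for $t\le T$ we get
\[
\E e^{-x_t/b}\le\exp\Bigl(-\frac{x_1}{b+(t-1)\bar\gamma}\Bigr)+\frac{C\Delta^3T}b .
\]
Considering $x\le\sqrt b$ and $x>\sqrt b$ separately shows that $g(x)\ge1-e^{-x/b}-b^{-1/2}$. Therefore
\[
\frac1T\sum_{t\le T}\E g(x_t)\ge\int_0^1\Bigl(1-e^{-x_1/(b+u\bar\gamma T)}\Bigr)du-\frac{C\Delta^3T}b-\frac1{\sqrt b}.
\]
Choose $b=\sqrt{x_1}+x_1\sqrt\Delta$. Then $b\to\infty$ and $\Delta^3T/b\le\sqrt\Delta/(2z_*)\to0$. Also $b/x_1\to0$ and $\bar\gamma T/x_1\to1/z_*$. By dominated convergence, the integral tends to $F(z_*)$. \qed
\end{proof}

\begin{proof}[of the lower bounds in Theorem~\ref{thm:const}]
In both parts, $\theta^*$ gives action $1$ the law $\Bern(\frac{1+\Delta}2)$ and every other action the law $\Bern(\frac{1-\Delta}2)$.

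\smallskip\noindent\textbf{Part (i).} Let $\Delta=\sqrt{w/(2z_*T)}$, which tends to $0$. The only other model gives both actions the law $\Bern(\frac{1-\Delta}2)$ and designates action $2$. Action $1$ is played with probability $1/(1+W_t)$, so Lemma~\ref{lem:survive} applies to $x_t=W_t$. Hence
\[
\reg_T=\Delta\sum_{t\le T}\E g(W_t)\ge\Delta T\,(F(z_*)-o(1))=(\kappa-o(1))\sqrt{wT}.
\]

\noindent\textbf{Part (ii).} Let $\Delta=\sqrt{k/(2z_*wT)}$, which tends to $0$. For $2\le i\le K$, model $\theta_i$ has prior mass $(1-p)/k$ and designates action $i$. It differs from $\theta^*$ only in giving that action the law $\Bern(\frac{1+\Delta}2)$.

Let $\E^{\theta_i}$ denote expectation when the same algorithm receives rewards from $\theta_i$. The likelihood ratio of $\theta_i$ to $\theta^*$ on $\mathcal H_t$ is $(k/w)\,W_t(\{\theta_i\})$. Consequently,
\[
\E[p_t(\theta_i)]=\frac wk\,\E^{\theta_i}[p_t(\theta^*)].
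\]
The process $x_t=p_t(\theta^*)/p_t(\theta_i)$ starts at $k/w\to\infty$. It moves only when action $i$ is played, which has probability $p_t(\theta_i)\le1/x_t$. Under $\theta_i$ it therefore satisfies the hypotheses of Lemma~\ref{lem:survive}.

Let $Y_t=\sum_{j\ge2,\,j\ne i}W_t(\{\theta_j\})$. Its $j$th term moves only when action $j$ is played, and that action has the same law under $\theta_i$ and $\theta^*$. So $Y_t$ is a martingale under $\theta_i$, with mean at most $w\to0$. Finally,
\[
p_t(\theta^*)=\frac1{1+1/x_t+Y_t}\ge g(x_t)-Y_t .
\]
Summing over $i$ and $t$ gives
\[
\reg_T\ge\Delta wT\,(F(z_*)-o(1))=(\kappa-o(1))\sqrt{kwT}.
\]

The wrong models above have tied optimal actions, but this is inessential. For fixed $T$ and fixed designated actions, $\reg_T$ is continuous in the Bernoulli means on $(0,1)$. Raising $\mu_{a(\theta)}(\theta)$ slightly in each wrong model removes the ties and changes $\reg_T$ by as little as desired. \qed
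\end{proof}

\section{Conclusions}

We have determined the worst-case regret of Thompson Sampling in each single round, up to universal constants, for every number of actions and every prior mass of the true model. We have also found the exact leading constant of the cumulative regret in both regimes studied by Liu and Li, with no smoothness assumption and no limit on the number of models.

Three questions remain. The first is the exact constant for poor priors with a fixed $K\ge3$. Theorem~\ref{thm:const}(i), with useless actions added, and Lemma~\ref{lem:cum} with small $\beta$ place it between $\kappa$ and $\sqrt2$. The second is the exact constant when $p$ is fixed and $T\to\infty$. The third concerns Theorem~\ref{thm:lb}, whose construction hides information in the fine structure of the rewards. We do not know whether a single round can exceed the running average by a factor of order $\sqrt K$ when all rewards are Bernoulli.

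\end{document}
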